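# Spikes or outliers: minimax rates and limits of adaptation for wavelet denoising under heavy-tailed noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust wavelet procedures are usually justified by showing that they recover the rates of the Gaussian theory. We show that this is not always possible, and we determine what is. We study regression on a quasi-uniform design in a fixed dimension $d$. The errors are independent and symmetric, and obey a regular tail bound that may range from Gaussian decay to gross contamination. For Besov bodies $B^s_{p,q}$ truncated at the resolution of the design, with $s>d(1/p-1)_+$, and for empirical $L^r$ loss, with $1\le r<\infty$ and $p<r$, we find the minimax rate in probability up to constants. Given the tail bound, one thresholding estimator attains it without knowing the body or the loss. For a fixed radius, tails do not affect the rate when $sp\ge d$. When $sp<d$, spikes of the signal can hide among outliers, and the exponent undergoes a phase transition in the tail index. Where tails slow the rate, one can adapt to the smoothness or to the tail, but not to both.

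**Keywords** Wavelets · Nonparametric regression · Heavy tails · Minimax rates · Robust fitting

## 1 Introduction

Wavelet shrinkage is a standard tool for recovering a spatially inhomogeneous function from data

$$y_i=f(x_i)+\xi_i,\qquad i=1,\dots,n. \tag{1.1}$$

Here the $x_i\in[0,1)^d$ are fixed sampling points and the $\xi_i$ are independent errors. We identify a function with its values on the design and measure the error of an estimate by

$$\|\hat f-f\|_r=\Big(\frac1n\sum_{i=1}^n|\hat f(x_i)-f(x_i)|^r\Big)^{1/r}.$$

For Gaussian errors, thresholding is minimax or nearly so over the Besov scale (Donoho et al. 1995; Donoho and Johnstone 1998). Its appeal is that it preserves sharp features. A robust procedure, on the other hand, must discard isolated large observations.

Amato et al. (2022) draw attention to this conflict. They develop penalized least squares wavelet estimators for sub-Gaussian errors, and separate estimators with redescending losses for symmetric heavy-tailed errors. For the latter they establish consistency. Their data examples favor sometimes one family and sometimes the other. This raises two questions. What is the best accuracy when a signal may have spikes and the noise may have outliers? Can one procedure serve in both situations?

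Earlier work mainly gives conditions under which Gaussian rates survive. Averkamp and Houdré (2003, 2005) study thresholding for non-Gaussian noise. They obtain Gaussian rates when there are enough moments, and use a preliminary median filter otherwise. Brown et al. (2008) threshold binned medians and attain these rates adaptively over a range of Besov classes of continuous functions. Madrid Padilla and Chatterjee (2022) allow arbitrarily heavy tails for total variation classes, but use a Huber-type loss in place of squared error. Han and Wellner (2019) quantify the effect of heavy tails on least squares. Li and Neykov (2026) study robust minimax risks for random designs, with a known function class and noise family. The closest lower bound is that of Comminges et al. (2021), who show that polynomial tails change the minimax rate for estimating a sparse vector.

We answer both questions under the assumptions of Sect. 2. Theorem 1 gives the minimax rate for every admissible tail bound. Its most visible consequence concerns tails of order $t^{-\alpha}$ and bodies of fixed radius with $sp<d$. Put

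$$\beta=\max\{\alpha,\ (1/p-s/d)^{-1}\}.$$

If $\beta\le r$, no estimator is uniformly consistent. If $\beta>r$, the minimax rate is

$$v_n=n^{-\frac{s}{2s+d}}+n^{-\frac{sp}{dr}\cdot\frac{\beta-r}{\beta-p}}, \tag{1.2}$$

with no logarithmic factor. The lower bound holds even when the errors have a known Student distribution. The same analysis covers images of bounded total variation with no bound on their amplitude. There, Student noise with three degrees of freedom raises the optimal mean squared error from roughly $n^{-1/2}$ to $n^{-1/4}$.

Section 2 describes the framework. Section 3 presents the estimator, its oracle inequality and the minimax rates. Section 4 treats unknown tails, and Sect. 5 concludes. All proofs are in the Appendix.

## 2 Wavelet regression with heavy-tailed noise

### 2.1 Designs and Besov bodies

The sample size need not be dyadic, and the design need not be equispaced. We assume that it is *quasi-uniform*. This means that, for a constant $\kappa$, distinct points are at least $\kappa^{-1}n^{-1/d}$ apart modulo one, and every cube of side $\kappa n^{-1/d}$ in $[0,1)^d$ contains a design point. Any larger cube $Q$ then contains $n_Q\asymp n|Q|$ points. In one dimension any design can be replaced by its normalized ranks, provided smoothness is measured in the rank variable.

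Fix an integer $R\ge1$ and a periodized orthogonal basis of compactly supported $C^R$ tensor-product wavelets $W_{jk}$. Normalize them so that $\|W_{jk}\|_\infty\asymp1$, and include the constant function at level zero. Let $J$ be the first level at which the supports of the scaling functions have diameter less than $\kappa^{-1}n^{-1/d}$. Thus $2^{Jd}\asymp n$.

The Besov body $\mathcal B=B^s_{p,q}(M)$ consists of the functions $f=\sum_{j<J}\sum_k\gamma_{jk}W_{jk}$ with

$$\big\|(2^{js}|\gamma_j|_p)_j\big\|_{\ell_q}\le M,\qquad |\gamma_j|_p=\Big(2^{-jd}\sum_k|\gamma_{jk}|^p\Big)^{1/p}.$$

Truncation is needed when $sp<d$, since the full Besov norm then places no restriction on point values. Throughout,

$$1\le r<\infty,\qquad 0<p<r,\qquad 0<q\le\infty,\qquad d(1/p-1)_+<s<R. \tag{2.1}$$

Unless otherwise stated, constants $c,C$ depend only on these parameters, $d$, $\kappa$ and the basis. We assume $n\ge n_0(d,\kappa,R)$.

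### 2.2 Noise classes

A *tail function* is a nondecreasing function $\psi$ on $[0,\infty)$ such that $\psi(t)=t^2$ on $[0,1]$ and $\psi(t)/t^2$ is nonincreasing. Let $\mathcal N(\psi)$ be the class of laws under which the $\xi_i$ are independent, symmetric, and satisfy

$$P(|\xi_i|>t)\le e^{-\psi(t)}\qquad(t\ge1).$$

The unit of measurement is thus a known upper bound on a fixed quantile of the noise. The main examples, written for $t\ge1$, are:

- sub-Gaussian tails, $\psi(t)=t^2$;
- tail index $\alpha>0$, $\psi_\alpha(t)=\min(t^2,1+\alpha\log t)$;
- gross contamination, $\psi(t)=\min(t^2,b)$ with $b\ge1$.

Tail functions are continuous. Their inverses $\psi^{-1}(x)=\sup\{t:\psi(t)\le x\}$, which may be infinite, satisfy

$$\psi^{-1}(\theta x)\le\sqrt\theta\,\psi^{-1}(x)\qquad(0<\theta\le1). \tag{2.2}$$

Since the errors may have no moments, we work in probability, with a confidence parameter $0<\delta\le1/10$.

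## 3 General tail case

### 3.1 A robust pyramid approach

Let $A$ and $C_1$ be large constants, depending only on $d,\kappa,R$, that are chosen in the Appendix. Define the integer $L$ by $A\le n2^{-Ld}<2^dA$. The *cells* of level $j<L$ are the dyadic cubes of side $2^{-j}$. The cells of level $L$ are the individual design points.

Let $\rho$ be Huber's loss, equal to $u^2/2$ for $|u|\le2$ and to $2|u|-2$ otherwise. On each cube $Q$, let $\hat P_Q$ minimize $\sum_{x_i\in Q}\rho(y_i-P(x_i))$ over polynomials of degree less than $R$. At level $L$ the fit is $y_i$.

The *detail* of a cell is its fit minus the fit of its parent, restricted to the cell. The parent of the root has fit zero. Let $w_j(i)$ be the supremum norm of the detail of the level-$j$ cell containing $x_i$.

Put $\mu_j=2^{(L-j)d}$ and define the thresholds

$$\lambda_j(x)=C_1\,\psi^{-1}\Big(\frac1{\mu_j}\log\frac{n}{\delta(x\vee\mu_j)}\Big),\qquad 0<x\le n.$$

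A level-$j$ detail of norm $w$ is kept if and only if

$$w>4\lambda_j(K/4),\qquad\text{where } K=\#\{i:w_j(i)\ge w\}. \tag{3.1}$$

The estimator $\hat f_\psi$ is the sum of the kept details. It requires one Huber regression of fixed dimension per cube and one sort per level. It does not use $s,p,q,M$ or $r$.

**Remark 1** Pyramids of robust local fits appear in DeVore et al. (1992) and Donoho and Yu (2000). Rank-dependent thresholds are familiar from false discovery rate methods (Abramovich et al. 2006). Rule (3.1), however, is not monotone. It may discard a few very large details and keep many smaller ones, when the noise can explain the former but not the latter.

For a vector $g$ and $x>0$, let $g^*(x)$ be the smallest $t\ge0$ such that fewer than $x$ coordinates satisfy $|g_i|>t$. Define the local oscillation

$$\operatorname{osc}_Q(f)=\min_{\deg P<R}\frac1{n_Q}\sum_{x_i\in Q}|f(x_i)-P(x_i)|.$$

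For $1\le l\le L$, let $e_l(i)$ be the oscillation on the level-$(l-1)$ cube containing $x_i$. Put $e_0(i)=\|f\|_1$ and $\lambda_{-1}=0$.

**Proposition 1** *For every $f$ and every noise law in $\mathcal N(\psi)$, the following holds with probability at least $1-5\delta$. For all $0<x\le n$, all $-1\le j\le L$ and all positive $u_{j+1},\dots,u_L$,*

$$(\hat f_\psi-f)^*\Big(Cx+C\sum_{l>j}u_l\Big)\le C\Big\{\lambda_j(x)+\sum_{l>j}e_l^*(u_l)\Big\}. \tag{3.2}$$

Each quantile of the error therefore enjoys its own best balance between noise and approximation.

### 3.2 The minimax rate

Let $m$ and $K$ range over the powers of two in $[1,n]$. Define

$$\Omega(\psi)^r=\sup_{\|(M_m)\|_{\ell_q}\le M}\ \sum_K\frac Kn\max_{m\le K}\min\Big\{M_m\Big(\frac mn\Big)^{s/d}\Big(\frac nK\Big)^{1/p},\ \psi^{-1}\Big(\frac1m\log\frac n{\delta K}\Big)\Big\}^r, \tag{3.3}$$

where the $M_m$ are nonnegative. To read this formula, consider bumps of $m$ points each that cover $K$ points in total. The first entry of the minimum is the greatest height allowed by the Besov constraint. The second is the greatest height at which the noise can imitate that many bumps.

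**Theorem 1** *Assume a quasi-uniform design and (2.1). For every tail function $\psi$ and every $M>0$,*

$$\sup_{f\in\mathcal B}\ \sup_{\mathcal N(\psi)}P\big(\|\hat f_\psi-f\|_r>C\,\Omega(\psi)\big)\le5\delta,$$

$$\inf_{\hat f}\ \sup_{f\in\mathcal B}\ \sup_{\mathcal N(\psi)}P\big(\|\hat f-f\|_r\ge c_\delta\,\Omega(\psi)\big)\ge\delta/160.$$

*The constants do not depend on $n$, $M$ or $\psi$. Only $c_\delta$ depends on $\delta$.*

### 3.3 The phase transition

Write $G$ for $\Omega(\psi)$ when $\psi(t)=t^2$, and put $\nu=s/d-1/p+1/r$.

**Theorem 2** *In the setting of Theorem 1, fix $M$ and $\delta$ and let $n\to\infty$. Constants may also depend on $M$, $\delta$ and the fixed noise parameters below.*

*(a) If $\nu>0$, then $G\le\Omega(\psi)\lesssim G+(n^{-1}\log n)^\nu$ uniformly in $\psi$, and gross contamination attains the upper order. If $sp\ge d$, then $\Omega(\psi)\asymp G$ uniformly in $\psi$.*

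*(b) Let $sp<d$. If $\beta>r$, then $\Omega(\psi_\alpha)\asymp v_n$, with $v_n$ as in (1.2). If $\beta\le r$, then $\Omega(\psi_\alpha)\gtrsim1$.*

*(c) Let $sp<d$. Suppose the errors are i.i.d. with a known density $g(x)\asymp(1+|x|)^{-\alpha-1}$ of finite Fisher information. Then every estimator has, for some $f\in\mathcal B$ and with probability at least $1/7$, an error of at least $cv_n$ if $\beta>r$, and of at least $c$ if $\beta\le r$.*

When $sp<d$ and $2sp>d(r-p)$, the Gaussian rate $n^{-s/(2s+d)}$ thus survives exactly when

$$\beta\ge\frac{2spr}{2sp-d(r-p)}.$$

When $sp<d$ and $2sp\le d(r-p)$, every finite tail index makes the rate polynomially slower than $G$. For example, $d=1$, $p=1$, $r=2$ and $s=3/4$ give three phases:

| Tail index | Minimax squared error |
|---|---|
| $\alpha\ge6$ | $n^{-3/5}$ |
| $4\le\alpha\le6$ | $n^{-3(\alpha-2)/(4(\alpha-1))}$ |
| $0<\alpha\le4$ | $n^{-1/2}$ |

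The proofs also cover the standard model of image denoising. On the regular grid, let $\mathcal T$ be the set of $f$ with $\|f\|_1\le M$ and $\sum_{i\sim i'}|f_i-f_{i'}|\le Mn^{1-1/d}$, where the sum is over neighboring points. Under Gaussian noise its minimax squared error for $d\ge2$ is $n^{-1/d}$ up to logarithms (Hütter and Rigollet 2016; Sadhanala et al. 2016).

**Corollary 1** *Let $d\ge2$ and fix $M$. Under $\mathcal N(\psi_\alpha)$ with $\alpha>2$, the minimax rate in probability for $\|\hat f-f\|_2^2$ over $\mathcal T$ is $n^{-(\alpha-2)/(d(\alpha-1))}$, and $\hat f_{\psi_\alpha}$ attains it. For $\alpha\le2$ no estimator is uniformly consistent. The lower bounds also hold for the known densities of Theorem 2(c).*

## 4 Robust smoothing with an unknown tail

The estimator $\hat f_\psi$ adapts to the body when the tail bound is known. The reverse adaptation is also possible, but the two cannot always be combined. Let

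$$S^r=\sum_K\frac Kn\min\Big\{Mn^{-s/d}\Big(\frac nK\Big)^{1/p},\ \psi^{-1}\Big(\log\frac n{\delta K}\Big)\Big\}^r$$

be the contribution of single-point spikes to (3.3).

**Theorem 3** *Consider the setting of Theorem 1.*

*(a) Given $\mathcal B$, $r$, $\delta$ and a countable family of tail functions, one estimator satisfies the upper bound of Theorem 1 for every $\psi$ in the family.*

*(b) For every $\psi$ and $\mathcal B$ there is an i.i.d. noise law $F\in\mathcal N(\psi)$ such that every estimator satisfies*

$$P_{f=0,\,F}\big(\|\hat f\|_r\ge c_\delta S\big)+\sup_{f\in\mathcal B}P_{f,\,N(0,1/25)}\big(\|\hat f-f\|_r\ge c_\delta S\big)\ge\delta/80.$$

In Theorem 2(b) with $\beta>r$, the quantity $S$ has the order of the second term of (1.2). Suppose that this term dominates the first. Part (b) then says that a procedure which removes outliers of index $\alpha$ from the zero signal, with error $o(S)$, must pay the heavy-tailed rate on $\mathcal B$ *even when the noise is Gaussian*. This price is exact, because $\hat f_{\psi_\alpha}$ pays no more.

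The zero signal belongs to every smoother body. In the example of Sect. 3.3, taking $R\ge3$, the body with $s=2$ has minimax squared error $n^{-4/5}$ under every tail function. Hence no estimator attains both $n^{-4/5}$ on that body under $\mathcal N(\psi_4)$ and $n^{-3/5}$ on the body with $s=3/4$ under Gaussian noise, with failure probabilities below $1/1600$. One of the two errors must be of order at least $n^{-1/2}$.

## 5 Conclusions and discussion

The difficulty of telling spikes from outliers has an exact size, given by (3.3). For bodies of fixed radius with $sp\ge d$, robustness costs nothing in rate. For rougher bodies it can cost a power of $n$. In that range, the choice between robust and nonrobust smoothing cannot be left entirely to the data: some knowledge of the signal or of the noise is necessary.

Our results concern the error at the design points, at a prescribed confidence level. We have not treated expected risk, an unknown noise scale, or designs with large gaps or clusters. We have also made no attempt to optimize the constants in the thresholds.

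## Appendix: Technical proofs

As in Donoho et al. (1995), the upper bound is deterministic once the noise is confined to a suitable event. We repeatedly use the elementary inequality

$$\Big(\sum_lg_l\Big)^*\Big(\sum_lu_l\Big)\le\sum_lg_l^*(u_l). \tag{A.1}$$

### A.1 Local Huber fits

Write $\|\cdot\|_Q$ for the supremum norm on $Q$ and $\operatorname{av}_Q$ for the average over its design points. A polynomial $v$ of degree less than $R$ satisfies $|v|\ge\|v\|_Q/2$ on a subcube of proportional size. Hence, when $n|Q|$ exceeds a constant,

$$\operatorname{av}_Qv^2\ge c_0\|v\|_Q^2,\qquad \operatorname{av}_Q|v|\ge c_0\|v\|_Q. \tag{A.2}$$

Let $P_Q$ attain $\operatorname{osc}_Q(f)$. The next lemma exploits symmetry as in analyses of Huber regression with oblivious outliers (see d'Orsi et al. 2021).

**Lemma 1** *There is $C_1\ge1$ such that, for every cube satisfying (A.2) and all $t>0$,*

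$$P\big(\|\hat P_Q-P_Q\|_Q>C_1(t+\operatorname{osc}_Q(f))\big)\le Ce^{-cn_Q\psi(t)}.$$

*Proof.* Put $o=\operatorname{osc}_Q(f)$, $T=C_1(t+o)$, $d_i=f(x_i)-P_Q(x_i)$ and

$$\Delta(v)=\operatorname{av}_Q\{\rho(\xi_i+d_i-v(x_i))-\rho(\xi_i+d_i)\}.$$

By convexity, it suffices to show that $\Delta(v)>0$ whenever $\|v\|_Q=T$.

The function $\Gamma_i(a)=E\{\rho(\xi_i+a)-\rho(\xi_i)\}$ is even and convex, with $|\Gamma_i'|\le2$ and $\Gamma_i''\le1$. On $(-1,1)$ we have $\Gamma_i''\ge P(|\xi_i|\le1)\ge1/2$. Therefore

$$\Gamma_i(d_i-a)-\Gamma_i(d_i)\ge\Gamma_i(a)-\min(|a|,4)|d_i|,\qquad \Gamma_i(a)\ge\tfrac14\min(a^2,|a|).$$

By (A.2), for large $C_1$ this gives $E\Delta(v)\ge cT\min(T,1)$ when $\|v\|_Q=T$.

Since $\rho$ is Lipschitz and the polynomial space has fixed dimension, symmetrization and contraction give

$$E\sup_{\|v\|_Q\le T}|\Delta(v)-E\Delta(v)|\le CTn_Q^{-1/2}.$$

Changing one error changes this supremum by at most $4T/n_Q$. By the bounded differences inequality, the failure probability is at most $Ce^{-cn_Q\min(t^2,1)}$. This proves the lemma when $\psi(t)\le C_0$, for any fixed $C_0\ge1$.

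Now let $\psi(t)>C_0$, so that $t>1$. Suppose that at most a fraction $c_0/4$ of the errors in $Q$ exceed $t$ in absolute value. Use $2|u|-2\le\rho(u)\le2|u|$ at the other points, and the Lipschitz bound at these. Then

$$\Delta(v)\ge2c_0T-c_0T-4t-4o-2>0$$

if $C_1>6/c_0$. The supposition fails with probability at most $2^{n_Q}e^{-c_0n_Q\psi(t)/4}$, which suffices for large $C_0$. ∎

### A.2 Proof of Proposition 1

For $j<L$, let $Z_j$ equal $(\|\hat P_Q-P_Q\|_Q-C_1\operatorname{osc}_Q(f))_+$ on each level-$j$ cube $Q$. Put $Z_L(i)=|\xi_i|$ and $Z_{-1}=0$. Define the event

$$\mathcal E(\psi)=\{Z_j^*(x)\le\lambda_j(x)\text{ for all }0\le j\le L,\ 0<x\le n\}.$$

*Step 1: the probability of $\mathcal E(\psi)$.* A failure at level $L$ means that, for some $k$, at least $k$ errors exceed $\psi^{-1}(\log(n/(\delta k)))$ in absolute value. This has probability at most

$$\sum_k\binom nk(\delta k/n)^k\le\sum_{k\ge1}(e\delta)^k\le4\delta.$$

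Suppose there is a failure at level $j<L$ and argument $x$. Let $k\ge1$ be the number of cubes on which $Z_j>\lambda_j(x)$. Then $x\vee\mu_j\le\min(n,Ckn2^{-jd})$, and so

$$\lambda_j(x)\ge C_1\psi^{-1}(c\ell_k/\mu_j),\qquad \ell_k=\log\frac{2^{jd}}{\delta k}.$$

The cubes of one level are independent and satisfy $n_Q\ge cA\mu_j$. There are at most $e^{k\ell_k}$ ways to choose $k$ of them. By Lemma 1, for large $A$ the probability of a failure with given $j,k$ is at most

$$\big(Ce^{(1-cA)\ell_k}\big)^k\le e^{-4k\ell_k}\le\delta^{2k}4^{-j}.$$

The last inequality uses $k\ell_k\ge k\log(1/\delta)$ and $k\ell_k\ge j\log2$. The sum over $j,k$ is at most $\delta$. Thus $P(\mathcal E(\psi))\ge1-5\delta$, and we work on this event.

*Step 2: kept and discarded details.* Let $P_j$ and $\hat P_j$ be the piecewise polynomials formed by the $P_Q$ and $\hat P_Q$ of level $j$. Set $P_L=f$, $\hat P_L=y$, $P_{-1}=\hat P_{-1}=0$ and $e_{L+1}=0$.

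Each cell contains a fixed proportion of its parent's points. Together with (A.2), this shows that $e_{l+1}\le Ce_l$, and that $P_l-P_{l-1}$ has supremum norm at most $Ce_l$ on each level-$l$ cell. Consequently

$$|\hat P_l-P_l|\le Z_l+C_1e_{l+1},\qquad w_l\le Z_l+Z_{l-1}+Ce_l. \tag{A.3}$$

Write $w_l=w_l^{\rm keep}+w_l^{\rm drop}$ according to (3.1). A discarded detail larger than $4\lambda_l(x)$ must have $K<4x$, and fewer than $4x$ points have such a rank. Hence

$$(w_l^{\rm drop})^*(4x)\le4\lambda_l(x). \tag{A.4}$$

Next consider a kept detail of norm $w$ and rank $K$. Since $\lambda_{l-1}\le\lambda_l$, fewer than $K/2$ points have $Z_l+Z_{l-1}>2\lambda_l(K/4)$. By (A.3) and (3.1), more than $K/2$ points have $Ce_l>w/2$. Applying this with $w=(w_l^{\rm keep})^*(2u)$, when it is positive, gives

$$(w_l^{\rm keep})^*(2u)\le Ce_l^*(u). \tag{A.5}$$

*Step 3: telescoping.* The details of levels at most $j$ sum to $\hat P_j$, and $|P_j-f|\le C\sum_{l>j}e_l$. For every $j$, therefore,

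$$|\hat f_\psi-f|\le Z_j+\sum_{l\le j}w_l^{\rm drop}+\sum_{l>j}(w_l^{\rm keep}+Ce_l). \tag{A.6}$$

Let $l=j-a$ with $a\ge0$. The argument of $\psi^{-1}$ in $\lambda_l(xe^{-a/4})$ is at most $2^{-ad}(1+a/4)\le2^{-a/2}$ times its argument in $\lambda_j(x)$. By (2.2),

$$\lambda_l(xe^{-a/4})\le2^{-a/4}\lambda_j(x).$$

Now apply (A.1) to (A.6), using (A.4) at $xe^{-(j-l)/4}$ and (A.5) at $u_l$. Summing the geometric series proves (3.2). ∎

### A.3 The upper bound in Theorem 1

The first part of the next lemma is a discrete form of the description of Besov spaces by mean oscillations (Dorronsoro 1985).

**Lemma 2** *(i) For $f\in\mathcal B$ there are numbers $M_l'$ such that*

$$\|e_l\|_p\le M_l'2^{-ls},\qquad M'_{l+1}\le2^{s/2}M'_l,\qquad\|(M_l')\|_{\ell_q}\le CM. \tag{A.7}$$

*(ii) Every vector $z$ with $\|z\|_p\le cMn^{-s/d}$ is the vector of values of a member of $\mathcal B$.*

*Proof.* (i) Let $Q$ have level $l-1$, or be the unit cube if $l=0$. Let $\sigma_{jQ}$ be the sum of $|\gamma_{jk}|$ over the level-$j$ wavelets whose supports meet $Q$.

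If $j<l$, Taylor's formula bounds the contribution of level $j$ to $e_l$ on $Q$ by $C2^{-(l-j)R}\sigma_{jQ}$. If $j\ge l$, the contribution is at most $C2^{-(j-l)d}\sigma_{jQ}$, since each support contains at most $Cn2^{-jd}$ design points. The $\|\cdot\|_p$ norms of these bounds are at most, respectively,

$$C2^{-(l-j)R}|\gamma_j|_p\qquad\text{and}\qquad C2^{(j-l)d(1/p-1)_+}|\gamma_j|_p.$$

For the second, use Jensen's inequality if $p\ge1$ and subadditivity of $u^p$ if $p<1$.

Put $2\epsilon=\min\{R-s,\ s-d(1/p-1)_+\}$. Summing over $j$ gives (A.7) with

$$M_l'=C\max_j2^{-\epsilon|j-l|}2^{js}|\gamma_j|_p.$$

(ii) The level-$J$ scaling functions form a partition of unity with bounded overlap. At each design point one of them has absolute value at least $c$, and it vanishes at all other design points. So $z$ is interpolated by a combination of these functions, with coefficients at most $C|z_i|$ in absolute value.

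A level-$j$ wavelet coefficient of this combination is at most $C2^{-(J-j)d}$ times the sum of $|z_i|$ over the scaling functions meeting that wavelet. As in (i),

$$|\gamma_j|_p\le C2^{(J-j)d(1/p-1)_+}\|z\|_p.$$

The Besov norm is thus at most $C2^{Js}\|z\|_p$. ∎

We now prove the upper bound on $\mathcal E(\psi)$, using only (A.7). Put

$$a_l(x)=M_l'2^{-ls}\Big(\frac n{x\vee\mu_l}\Big)^{1/p},\qquad b_l(x)=\min\{a_l(x),\lambda_l(x)\}.$$

Since $e_l$ is constant on sets of at least $\mu_l$ points, Markov's inequality gives $e_l^*\le a_l$.

Fix $x$. Let $j$ be the largest index with $\lambda_j(x)\le a_j(x)$, or $-1$ if there is none. For $l>j$ with $\mu_l>x$, take $u_l=x/(L+1)$, so that $a_l(u_l)=a_l(x)$. If other indices $l>j$ remain, let $l_0$ be the first and take $u_l=x2^{-(l-l_0)sp/4}$. Then $a_l(u_l)\le2^{-(l-l_0)s/4}a_{l_0}(x)$. Proposition 1 yields

$$(\hat f_\psi-f)^*(Cx)\le C\sum_lb_l(x).$$

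Among the indices with $\mu_l\le x$, the sequence $a_l(x)$ decreases geometrically, while $\lambda_l(x)$ increases geometrically by (2.2). Their contribution to the sum is therefore at most $C\max_{\mu_l\le x}b_l(x)$. For the other indices, $b_l(x)=b_l(\mu_l)$, and Hölder's inequality gives

$$\Big(\sum_{\mu_l>x}b_l(\mu_l)\Big)^r\le C\sum_{\mu_l>x}(\mu_l/x)^{1/2}\,b_l(\mu_l)^r.$$

Integrate over $x$ and use $\|g\|_r^r=n^{-1}\int_0^ng^*(x)^r\,dx$. We obtain

$$\|\hat f_\psi-f\|_r^r\le C\sum_K\frac Kn\max_{\mu_l\le K}b_l(K)^r+C\sum_l\frac{\mu_l}n\,b_l(\mu_l)^r.$$

Since $2^{-ls}\asymp(\mu_l/n)^{s/d}$, both sums are at most $C\Omega(\psi)^r$. ∎

### A.4 The lower bound in Theorem 1

We use a version of Assouad's lemma.

**Lemma 3** *Fix a law of independent errors and disjoint blocks of design points. For each block $b$, let $\pi_b$ be a distribution on vectors $z$ supported in $b$ with $\|z\|_r^r\ge\omega_b$. Suppose that:*

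- *every sum of such vectors, at most one per block, lies in the parameter set;*
- *the laws of the data in $b$ under $f=0$ and under $f\sim\pi_b$ are within $1/2$ in total variation.*

*Then every estimator satisfies $\sup_fP(\|\hat f-f\|_r^r\ge2^{-r-3}\sum_b\omega_b)\ge1/7$.*

*Proof.* Activate the blocks independently with probability $1/2$. Declare $b$ active when $\|\hat f1_b\|_r^r\ge2^{-r}\omega_b$. Each decision is wrong with probability at least $1/4$, and a wrong decision costs at least $2^{-r}\omega_b$. The weighted proportion of wrong decisions lies in $[0,1]$ and has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7$. ∎

*Step 1: selecting the heights.* Choose $(M_m)$ attaining at least half of the supremum in (3.3), and put $a_m=M_m(m/n)^{s/d}$. For each $K$, let $m(K)$ attain the maximum and let $h_K$ be the corresponding minimum. Ignore any $K$ with $h_K=0$. Then

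$$m(K)\,\psi(h_K)\le\log\frac n{\delta K}. \tag{A.8}$$

We claim that, after discarding some $K$ and losing only a constant factor in $\sum_K(K/n)h_K^r$, we may assume that

$$\sum_{K:\,m(K)=m}\frac Knh_K^p\le2a_m^p\qquad\text{for every }m. \tag{A.9}$$

Fix $m$, and put $t_K=(K/n)h_K^p/a_m^p\le1$ and $\zeta=r/p-1>0$. The contribution of $K$ is $a_m^rt_K^{r/p}(n/K)^\zeta$. Retain the $K$ in increasing order until $\sum t_K$ first reaches one, say at $K_*$. If it never does, retain them all.

The discarded contribution is at most $Ca_m^r(n/K_*)^\zeta$. For the retained indices, Hölder's inequality gives

$$1\le\sum t_K\le\Big(\sum t_K^{r/p}(K_*/K)^\zeta\Big)^{p/r}\Big(\sum K/K_*\Big)^{1-p/r}.$$

The last sum is at most two. So the retained contribution is at least $ca_m^r(n/K_*)^\zeta$, which proves the claim.

In the rest of this subsection constants may depend on $\delta$. Let $m_0$ be a large constant. It suffices to treat separately the indices with $m(K)>m_0$ and those with $m(K)\le m_0$.

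*Step 2: wide bumps.* For each $K$ with $m=m(K)>m_0$, form $K/m$ blocks. Each block consists of $N_K=\lceil2\sqrt{n/K}\rceil$ dyadic cubes, with volume in $(2^{-d}\epsilon m/n,\ \epsilon m/n]$. The total volume is at most $3\epsilon\sum_K\sqrt{K/n}$, which is below one for a small constant $\epsilon$. The cubes can therefore be placed disjointly, in decreasing order of size.

In each cube choose a wavelet of comparable scale that is supported in it. If $m_0$ is large, its level is below $J$, the cube contains at most $C\epsilon m$ design points, and the wavelet exceeds a fixed constant in absolute value at $c\epsilon m$ of them. Multiply it by $c'h_K$, where $c'$ is small enough that its supremum is at most $h_K$. Let $\pi_b$ be uniform on the $N_K$ resulting bumps of block $b$.

With at most one bump per block, the bumps attached to a given $m$ contribute at most $Cc'M_m$ to $2^{js}|\gamma_j|_p$ at their level, by (A.9). At most $d$ values of $m$ share a level. All these sums therefore lie in $\mathcal B$ when $c'$ is small.

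We next specify the noise. At a point where the candidate bump has value $v_i$, let $\xi_i=v_iU_i$. Here the $U_i$ are independent discrete Gaussian variables,

$$P(U_i=k)\propto e^{-\tau k^2}\quad(k\in\mathbb Z),\qquad\tau=2\psi(h_K).$$

At all other points let $\xi_i=0$. Poisson summation gives $Ee^{uU_i}\le e^{u^2/(4\tau)}$, and hence $P(|U_i|\ge x)\le2e^{-\tau x^2}$ (see Canonne et al. 2020). Since $U_i$ is an integer, for $t\ge1$ we have

$$P(|\xi_i|>t)\le2\exp\{-2\psi(h_K)\max(1,t^2/h_K^2)\}\le2e^{-2\psi(t)}\le e^{-\psi(t)}.$$

Thus the noise law belongs to $\mathcal N(\psi)$.

The likelihood ratio of $U_i+1$ with respect to $U_i$ has second moment $e^{2\tau}$, because $2(k-1)^2-k^2=(k-2)^2-2$. The bumps of a block have disjoint supports. By (A.8), the chi-square divergence of their mixture from the null is at most

$$N_K^{-1}\exp\{4C\epsilon m\psi(h_K)\}\le N_K^{-1}\Big(\frac n{\delta K}\Big)^{4C\epsilon}\le1$$

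for small $\epsilon$. So the total variation distance is at most $1/2$. Lemma 3 applies with $\omega_b=c(m/n)h_K^r$, and gives the required lower bound for these indices.

*Step 3: single-point spikes.* For the indices with $m(K)\le m_0$, (A.8) and (A.9) give

$$\psi(h_K)\le\log\frac n{\delta K},\qquad\sum_K\frac Knh_K^p\le C(Mn^{-s/d})^p. \tag{A.10}$$

Independently give each design point type $K$ with probability $\delta K/(4n)$, and no type otherwise. Let $z_i=\pm c'h_K$, with a random sign, at a point of type $K$, where $c'\le1/2$. Let $z_i=0$ at the other points. Let $\eta_i$ be independent $N(0,1/25)$ variables.

Summing over the dyadic $K$ with $h_K>t$ and using (A.10) gives $P(|z_i|>t/2)\le e^{-\psi(t)}/2$. For $t\ge1$, also $P(|\eta_i|>t/2)\le e^{-t^2}/2\le e^{-\psi(t)}/2$. So the i.i.d. law $F$ of $z+\eta$ belongs to $\mathcal N(\psi)$.

By the Paley–Zygmund inequality, there are at least $\delta K/8$ points of type $K$ with probability at least $\delta/20$. Weight these events by $(K/n)h_K^r$. Their weighted proportion is at least $\delta/40$ with probability at least $\delta/40$. On that event,

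$$\|z\|_r^r\ge c\sum_K\frac Knh_K^r=:(2D)^r.$$

For small $c'$, Markov's inequality, (A.10) and Lemma 2(ii) give $P(z\notin\mathcal B)\le\delta/80$.

The data $z+\eta$ can be read as the zero signal with noise $F$, or as the signal $z$ with Gaussian noise. When $\|z\|_r\ge2D$, no estimate is closer than $D$ to both signals. Hence

$$P_{0,F}(\|\hat f\|_r\ge D)+\sup_{f\in\mathcal B}P_{f,N(0,1/25)}(\|\hat f-f\|_r\ge D)\ge\delta/80. \tag{A.11}$$

Both noise laws lie in $\mathcal N(\psi)$. Together with Step 2, this proves the lower bound. ∎

### A.5 Proofs of Theorem 2 and Corollary 1

We bound (3.3) above by replacing every $M_m$ by $M$ and the maximum over $m$ by a sum. For a lower bound we may put $M_m=M$ for a single $m$. Since $\psi(t)\le t^2$, we always have $\Omega(\psi)\ge\max(G,S)$.

*The Gaussian term.* For $0\le p'<p$, use $\min(u,v)^r\le u^{p'}v^{r-p'}$ and sum over $K$. The contribution of $m$ to $G^r$ is at most

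$$C(m/n)^{sp'/d}\,m^{-(r-p')/2}.$$

For $p'=p$ the same bound holds with an extra power of $\log n$.

Let $m_*=n^{2s/(2s+d)}$. If $2sp>d(r-p)$, take $p'$ close to $p$ for $m\le m_*$, and $p'=0$ for $m>m_*$. Both sums are geometric, so $G\lesssim n^{-s/(2s+d)}$. If $2sp\le d(r-p)$, the choice $p'=p$ gives $G^r\lesssim n^{-sp/d}(\log n)^C$. In every case, $m\asymp m_*$ and $K\asymp n$ give $G\gtrsim n^{-s/(2s+d)}$.

*Part (a).* Terms with $m>\log(n/\delta)$ do not depend on $\psi$, and contribute at most $G^r$. If $\nu>0$, the others contribute at most

$$C\sum_{m\le\log(n/\delta)}\ \sum_{K\ge m}(K/n)^{1-r/p}(m/n)^{sr/d}\lesssim(n^{-1}\log n)^{r\nu}.$$

For gross contamination this order is attained at $m=K\asymp c\log n$ with $c$ small, where $\psi^{-1}$ is infinite. If $sp\ge d$, it is already attained in $G$ at $m=K\asymp\log n$. Indeed, the first entry of the minimum is then bounded, and the second is of order one.

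*Part (b).* For $x\ge1$ we have $\psi_\alpha^{-1}(x)\asymp e^{x/\alpha}$. Thus

$$S^r\asymp\sum_K\frac Kn\min\{n^{-s/d}(n/K)^{1/p},\ (n/K)^{1/\alpha}\}^r.$$

The term $K=1$ equals $n^{r/\beta-1}$. This settles the case $\beta\le r$.

Suppose $\beta>r$, and put $w=n^{(s/d)/(1/p-1/\beta)}\le n$. If $\alpha<\beta$, then $w=n$ and the first entry is the smaller one for every $K$. If $\alpha=\beta$, the two entries cross at $K=n/w$. In both cases the terms decay geometrically away from $K\asymp n/w$. Therefore

$$S\asymp w^{1/\beta-1/r}=n^{-\frac{sp}{dr}\cdot\frac{\beta-r}{\beta-p}}.$$

Since $p<r$, the quantity $S^r$ exceeds $n^{-sp/d}$ by a positive power of $n$.

For any fixed $m_1$, the terms of (3.3) with $m\le m_1$ contribute $O(S^r)$. By $\min(u,v)^r\le u^pv^{r-p}$, the terms with $m_1<m\le\log(n/\delta)$ contribute at most

$$C(\log n)^C\,n^{-sp/d+(r-p)/(\alpha m_1)}.$$

This is $o(S^r)$ for large $m_1$. The remaining terms contribute at most $G^r$. Hence $\Omega(\psi_\alpha)\asymp G+S$, and the bounds on $G$ show that $G+S\asymp v_n$.

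*Part (c).* For the first term of $v_n$, take of order $n/m_*$ disjoint wavelets, each covering of order $m_*$ points and having amplitude $cm_*^{-1/2}$. Their partial sums lie in $\mathcal B$. Finite Fisher information bounds the squared Hellinger distance between $g$ and its shift by $v$ by $Cv^2$. So Lemma 3 applies with one wavelet per block, and gives $cn^{-s/(2s+d)}$.

For the spike term, use $w$ as above if $\beta>r$, and $w=n$ otherwise. Form $\lfloor n/\lceil w\rceil\rfloor$ blocks of $\lceil w\rceil$ points. Let $\pi_b$ place one spike at a uniformly chosen point of the block, with height uniform on $[h,2h]$, where $h=c'w^{1/\beta}$. Every sum of such spikes satisfies

$$\|z\|_p\le Cc'w^{1/\beta-1/p}$$

when $\beta>r$, and this bound equals $Cc'n^{-s/d}$. When $\beta\le r$, it satisfies $\|z\|_p\le Cc'n^{1/\beta-1/p}\le Cc'n^{-s/d}$, by the definition of $\beta$. In either case the sum lies in $\mathcal B$ for small $c'$, by Lemma 2(ii).

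Let $\bar g$ be the convolution of $g$ with the uniform law on $[h,2h]$. Then $\bar g\le1/h$ everywhere, and $\bar g\le Cg$ outside $[-4h,4h]$. For $h\ge1$ it follows that $\int\bar g^2/g\le Ch^\alpha$. The chi-square divergence in one block is thus at most $Ch^\alpha/w\le C(c')^\alpha$, since $\alpha\le\beta$. For small $c'$, Lemma 3 gives an error of at least $cw^{1/\beta-1/r}$, as required. ∎

*Proof of Corollary 1.* The discrete Poincaré inequality on boxes gives $\|e_l\|_1\le CM2^{-l}$ for $f\in\mathcal T$. So (A.7) holds with $s=p=1$ and $q=\infty$, and the argument of Sect. A.3 applies.

Here $(1/p-s/d)^{-1}=d/(d-1)\le2$. Thus $\beta=\alpha$ if $\alpha>2$, and $\beta\le2$ otherwise. For $\alpha>2$ and $r=2$, the second term of (1.2) dominates, because $2/(2+d)\ge1/d$.

Finally, $\mathcal T$ contains every $z$ with $\|z\|_1\le cMn^{-1/d}$. This is the only property of the parameter set used in (A.11) and in the spike construction of part (c). Those arguments give the lower bounds. ∎

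### A.6 Proof of Theorem 3

(a) Close the family under finite minima. It remains a countable family of tail functions. Since $(\psi\wedge\psi')^{-1}=\psi^{-1}\vee\psi'^{-1}$, formula (3.3) gives

$$\Omega(\psi\wedge\psi')\le\Omega(\psi)+\Omega(\psi').$$

Call $\psi$ *feasible* if some vector $g_\psi$ satisfies $\|\hat f_{\psi'}-g_\psi\|_r\le C\Omega(\psi')$ for all $\psi'\le\psi$ in the family. Here $C$ is the constant of Theorem 1. Choose a feasible $\hat\psi$ whose $\Omega$ is at most twice the infimum over feasible functions, and return $g_{\hat\psi}$. Return zero if none is feasible.

The variables $Z_j$ do not depend on the tail function, so $\mathcal E(\psi)\subset\mathcal E(\psi')$ whenever $\psi'\le\psi$. On $\mathcal E(\psi)$, the true $\psi$ is therefore feasible, with witness $f$. Comparing both $f$ and $g_{\hat\psi}$ with $\hat f_{\psi\wedge\hat\psi}$ gives

$$\|g_{\hat\psi}-f\|_r\le2C\,\Omega(\psi\wedge\hat\psi)\le6C\,\Omega(\psi).$$

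(b) Apply Steps 1 and 3 of Sect. A.4 with $m(K)=1$ for every $K$ and $M_1=M$. Then (A.11) holds with $D\ge c_\delta S$. ∎
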